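# Distinguishing Two Dynamical Systems in an Unknown Embedding: The Jump at $d+2$ Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Akrout and Wilson (2026) classify the response of a large language model (LLM) by testing which of two linear dynamical systems (DSs) generated its token embeddings. We ask how many tokens are needed if the verdict must be the same in every affinely equivalent embedding. In dimension $d$, no such classifier beats a coin flip with $d+1$ tokens. We show that one more token can make the error exponentially small in $d$. With $d+1+r$ tokens and $r$ at most a small multiple of $d$, the optimal error is $\exp(-r\mathcal E+O(r^2+\sqrt{rd}))$, where $\mathcal E$ solves an explicit operator-scaling problem. In particular, $d+2$ tokens separate any two uniformly stable reversible DSs whose eigenvalue distributions are a fixed distance apart. When $\mathcal E$ vanishes, a second invariant takes over, and its contribution grows as $r^2$. For fixed even $r$, the two invariants characterize when the error tends to $0$, tends to $1/2$, or stays in between. The proofs rest on a uniform formula for the law of the kernel of a correlated Gaussian matrix.

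## 1 Introduction

A response of an LLM traces a path in an embedding space. Akrout and Wilson (2026) model correct and hallucinated responses by two Gaussian linear DSs and compare their prediction residuals. They also study transfer to a second embedding, related to the first by an *intertwining map* $T$.

Transfer can fail even when the intertwining is exact. Take the operators $A_c=\mathrm{diag}(a,-a)$ and $A_h=-A_c$ with isotropic noise, and let $T$ swap the coordinates. Then $T$ exchanges the classes, and the accuracy of the transferred classifier tends to zero. The accuracy bound in their Result 3 therefore requires some alignment of the embeddings.

We consider classifiers that need no alignment because their verdict does not depend on $T$. This leads to three questions.

1. *What can such a classifier observe?* It sees only the affine dependencies among the tokens. How does their law reflect the dynamics?
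2. *How much is the first dependency worth?* It appears at token $d+2$, when regression on the previous token still fits any generic trajectory perfectly.
3. *What if it is not enough?* Which differences between the DSs show up in the next few tokens?

Our contributions are as follows, with $r$ denoting the number of tokens beyond $d+1$.

- **Result 1 (Law of the dependencies):** We compute their density at every point. For even $r$ the formula is accurate to a factor $e^{O(r^2)}$, independently of the dimension.
- **Result 2 (Separability from one excess token):** We find the optimal error exponent and a determinant score that attains it. A bounded excess makes the error vanish if and only if an excess of one does.
- **Result 3 (Second-order separability):** For fixed even $r$, the available information has order $rd\,\delta_1^2+r^2\delta_2^2$, for two explicit invariants $\delta_1,\delta_2$ of the pair.

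*Notation:* We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, also for linear maps between matrix spaces. Inner products and adjoints of such maps refer to the Frobenius structure. Positive constants $c,C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the number $a$ in Assumption 1 and may change between lines. A condition $1\le r\le cd$ thus forces $d$ to be large.

## 2 Prior work

**Invariant tests of dependence.** The closest work is Hoff (2016). He identifies the maximal invariant for our group and shows that invariant tests are trivial with at most $d+1$ observations. His model has a Kronecker covariance, for which the density of the invariant is classical (Chikuse, 2003). For DSs, this covers scalar operators $A=aI$, whereas we allow arbitrary operators satisfying Assumption 1. Canonical-correlation methods for large autoregressions use lengths that exceed $d$ by a constant factor (Bykhovskaya and Gorin, 2022). Autocovariance tests can use shorter series but are not affinely invariant (Li et al., 2019). To our knowledge, the optimal invariant error for two general DSs has not been determined before.

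**Scaling and random determinants.** Our normalization is the operator scaling of Gurvits (2004), in the statistical form given by Hoff, McCormack and Zhang (2022). Barvinok (2016) estimates well-conditioned mixed discriminants by scaling, up to a factor polynomial in the dimension. McCullagh (2014) and Han and Niles-Weed (2024) obtain sharper estimates for permanents, which our Lemma 2 parallels. The partition argument in that lemma follows the approach of nonlinear large deviations (Chatterjee and Dembo, 2016; Austin, 2019). We also use a duality formula of Liu and Zhang (2022).

## 3 Problem setup and outline

### 3.1 Dynamical systems in an unknown embedding

We observe $z_1,\dots,z_L\in\mathbb R^d$, where $d$ includes any lifted coordinates. The two equally likely hypotheses are

$$\mathcal H_i:\quad z_{k+1}=A_iz_k+\zeta_k,\qquad \zeta_k\overset{\rm iid}{\sim}\mathcal N(m_i,\Sigma_i),\qquad i\in\{c,h\}.$$

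The parameters are known in some reference embedding.

**Assumption 1 (Uniform stability).** Each system is stationary with covariance $G_i\succ0$, and $\Sigma_i\succeq(1-a^2)G_i$ for a fixed $a\in(0,1)$.

Equivalently, the *whitened operator* $G_i^{-1/2}A_iG_i^{1/2}$ has norm at most $a$. The condition does not depend on the coordinates.

**Definition 1 (Invariant classifier).** A classifier is *invariant* if its verdict is unchanged when every $z_k$ is replaced by $Tz_k+b$, for any invertible $T$ and any $b$. The least error probability of an invariant classifier is $\mathrm{Err}_L$.

Since tokens can be discarded, $\mathrm{Err}_L$ is nonincreasing in $L$.

### 3.2 Classification as a test between random subspaces

Put $n=L-1$. Let the columns of $H\in\mathbb R^{L\times n}$ be an orthonormal basis of the vectors with zero sum, and define

$$Z=[z_1\ \cdots\ z_L]H,\qquad N=\ker Z,\qquad r=n-d=L-d-1 .$$

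The matrix $Z$ is centered Gaussian and has full rank almost surely. Two trajectories are affinely equivalent exactly when they have the same $N$. If $L\le d+1$, then $N=\{0\}$ and $\mathrm{Err}_L=1/2$ (Hoff, 2016).

For $r\ge1$, let $p_i$ be the density of $N$ under $\mathcal H_i$ relative to the uniform law on $r$-dimensional subspaces of $\mathbb R^n$. Then

$$\mathrm{Err}_L=\tfrac12\int\min(p_c,p_h).$$

### 3.3 Outline

Section 4 defines the invariants, and Section 5 computes $p_i$. Section 6 derives the error exponent from that formula. Section 7 treats the regime in which the exponent is small. All proofs are in the appendices.

## 4 The invariant discriminabilities

For $V\in\mathbb R^{n\times n}$, let $\Phi_i(V)=\mathbb E_i[ZVZ^\top]/n$. There are unique positive definite matrices $\Gamma_i,B_i$ such that

$$\Gamma_i=\tfrac1n\mathbb E_i[ZB_i^{-1}Z^\top],\qquad B_i=\tfrac1d\mathbb E_i[Z^\top\Gamma_i^{-1}Z],\qquad\det B_i=1. \tag{1}$$

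They can be computed by alternating the first two equations. Moreover, $B_i^{-1}$ minimizes $\det\Phi_i(V)$ over $V\succ0$ with $\det V=1$ (Hoff, McCormack and Zhang, 2022, Section 2.1).

We call $B_i$ the *temporal profile*. The *core* is $Z^\circ=\Gamma_i^{-1/2}ZB_i^{-1/2}$, and a superscript $\circ$ marks any object computed from the core.

**Definition 2 (Invariant discriminabilities).** Set

$$\delta_1^2=\frac1n\|B_c-B_h\|_F^2,\qquad \delta_2=\big\|\Phi_c^{\circ*}\Phi_c^\circ-\Phi_h^{\circ*}\Phi_h^\circ\big\|_F ,$$

$$\mathcal E=\min_{V\succ0,\ \det V=1}\ \max_{i\in\{c,h\}}\psi_i(V),\qquad \psi_i(V)=\frac12\log\frac{\det\Phi_i(V)}{\det\Gamma_i}.$$

A change of embedding preserves $B_i$ and $\psi_i$, and multiplies the core on the left by an orthogonal matrix. All three quantities are therefore invariant. Both $\delta_1$ and $\delta_2$ are $O(1)$.

For intuition, view a dependency $\sum_ku_kz_k=0$ as a scalar time series $(u_k)$. To first order, it resembles a Gaussian series with covariance proportional to $B_i^{-1}$. Its length exceeds $d$, so even one dependency can reveal the profile accurately. The operator $\Phi_i^{\circ*}\Phi_i^\circ$ governs how the empirical correlations of these series fluctuate. With $r$ dependencies, there are about $r^2$ such fluctuations to inspect.

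## 5 The law of the token dependencies

Let $U\in\mathbb R^{n\times r}$ be an orthonormal basis of $N$. Let $K_i$ be the covariance of $Z$ on $\mathbb R^d\otimes\mathbb R^n$, and put

$$K_i(U)=(I\otimes U)^\top K_i(I\otimes U).$$

For fixed $U$, this is the covariance of $ZU$.

**Result 1 (Law of the dependencies).** *Under Assumption 1, let $1\le r\le cd$. If $r$ is even, then uniformly in $N$,*

$$\log p_i(N)=\frac r2\log\det\Gamma_i-\frac12\log\det K_i(U)+O(r^2). \tag{2}$$

*If $r$ is odd, the same holds with error $O(r^2+r\log d)$.*

*Proof.* See Appendix B.

The exact density contains the $r$th absolute moment of the determinant of a correlated $d\times d$ Gaussian matrix. The main step is to show that this moment barely depends on $N$.

Formula (2) suggests the *determinant score*

$$s_i=\log\det K_i(U)-r\log\det\Gamma_i ,$$

with the verdict going to the smaller score. Here $U$ is computed in the new embedding, and $K_i,\Gamma_i$ in the reference embedding.

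## 6 Exponential separability from one excess token

**Result 2 (Separability from one excess token).** *Under Assumption 1, let $1\le r\le cd$. Then $\mathcal E=\Theta(d\delta_1^2)$ and*

$$-\log\mathrm{Err}_L=r\mathcal E+O\big(r^2+\sqrt{rd}\big). \tag{3}$$

*The error of the determinant score also satisfies (3). Furthermore,*

$$\exp(-Crd\,\delta_1^2-Cr^2)\le\mathrm{Err}_L\le\exp(-crd\,\delta_1^2+Cr^2). \tag{4}$$

*Along any sequence of pairs with $d\to\infty$, and for any fixed $r\ge1$, we have $\mathrm{Err}_{d+1+r}\to0$ if and only if $\mathrm{Err}_{d+2}\to0$.*

*Proof.* See Appendix C.

If $\delta_1$ is bounded below and $r=o(d)$, then (3) gives the exponent with its exact constant. For example, when $A_c=aI$ and $A_h=-aI$,

$$\mathrm{Err}_{d+1}=\tfrac12,\qquad \mathrm{Err}_{d+2}=(1+a^2)^{-d/2+o(d)}. \tag{5}$$

The same jump occurs throughout a large class of systems. Call a DS *reversible* if $A_iG_i$ is symmetric. Let $\mu_i$ be the empirical distribution of the eigenvalues of $A_i$, and let $W_1$ be the Wasserstein distance.

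**Corollary 1 (Reversible systems).** *Under Assumption 1, suppose both systems are reversible and $W_1(\mu_c,\mu_h)\ge w>0$. Then $\mathrm{Err}_{d+2}\le e^{-c'd}$ for all $d\ge d_0$, where $c'>0$ and $d_0$ depend only on $a$ and $w$.*

*Proof.* See Appendix E, which also derives (5).

## 7 Second-order separability

When $d\delta_1^2$ is bounded, Result 2 rules out a vanishing error with bounded excess. To describe what remains, we use the affinity $\mathrm{Aff}=\int\sqrt{p_cp_h}$. It satisfies

$$\tfrac12\big(1-\sqrt{1-\mathrm{Aff}^2}\big)\le\mathrm{Err}_L\le\tfrac12\mathrm{Aff}. \tag{6}$$

**Result 3 (Second-order separability).** *Fix an even $r\ge2$ and put $\mathcal I=rd\,\delta_1^2+r^2\delta_2^2$. As $d\to\infty$, uniformly over pairs satisfying Assumption 1,*

$$e^{-C\mathcal I}-o(1)\le\mathrm{Aff}\le e^{-c\mathcal I}+o(1).$$

*The constants $c,C$ do not depend on $r$. In particular, $\mathrm{Err}_L\to0$ if and only if $d\delta_1^2\to\infty$, and $\mathrm{Err}_L\to1/2$ if and only if $d\delta_1^2+\delta_2^2\to0$.*

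*Proof.* See Appendix D.

If $d\delta_1^2\to0$ and $\delta_2$ stays bounded below, then in high dimension a small fixed error $\epsilon$ takes an excess of order $\sqrt{\log(1/\epsilon)}$. The next corollary gives a broad class for which this excess suffices, and examples for which it is necessary.

**Corollary 2 (Normal and square-zero systems).** *Let Assumption 1 hold and let $d\to\infty$.*

*(a) Suppose both whitened operators are normal and $W_1(\mu_c,\mu_h)\ge w>0$. Then $\limsup\mathrm{Err}_{d+1+r}\le e^{-c'r^2}$ for each fixed even $r$, with $c'=c'(a,w)>0$. Hence $\mathrm{Err}_L\to0$ whenever $L-d\to\infty$.*

*(b) Suppose $G_c=G_h=I$ and $A_c^2=A_h^2=0$. For $1\le r\le cd$,*

$$d\delta_1^2=O(1/d),\qquad \delta_2=\frac{\sqrt2}{n}\Big|\|A_c\|_F^2-\|A_h\|_F^2\Big|+o(1).$$

*Hence $\mathrm{Err}_L\ge e^{-Cr^2}$. If the two Frobenius norms agree, then $\mathrm{Err}_{d+1+r}\to1/2$ for every fixed $r$.*

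*Proof.* See Appendix E.

All three regimes of Result 3 therefore occur among systems that are not affinely equivalent.

## 8 Conclusion

A classifier that must agree across all exactly intertwined embeddings learns nothing from the first $d+1$ tokens. After that, a difference between the temporal profiles contributes order $d$ to the error exponent per token. A difference in $\Phi^{\circ*}\Phi^\circ$ contributes a constant per pair of excess tokens. For a fixed even excess, nothing else determines the order of the available information in high dimension.

**Limitations and future directions:** We assume Gaussian noise, known reference models and exact intertwining, and we report no experiments. The lower bounds concern invariant classifiers. A classifier that only needs to succeed with high probability for each fixed $T$ can sometimes use fewer tokens, for instance by reading one coordinate in example (5). Result 3 is proved for fixed even $r$. We do not determine the necessary length when $\mathcal I\to0$, where we expect higher-order invariants of the core to matter.

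# Appendices

## Appendix A: Estimates for balanced covariances

**Regularity.** Call a covariance $K$ on $\mathbb R^d\otimes\mathbb R^n$ *regular* if its spectrum lies in $[c,C]$ and

$$K=\sum_{j\ge0}P_j\otimes F_j,\qquad\|P_j\|\le C\varrho^j,\qquad\|F_j\|\le C,$$

where $\varrho<1$ depends only on $a$. By interleaving, two regular covariances can be given a common list $(F_j)$. Regularity is preserved when $Z$ is multiplied on either side by a square matrix with singular values in $[c,C]$. It is also preserved when independent standard Gaussian columns are appended. The definitions of $\Phi,\Gamma,B,\psi$ and $p$ apply to every regular $K$.

By invariance we may whiten each system separately, so that $G=I$ and $\|A\|\le a$. Let $S$ be the $L\times L$ lower shift and $S_k=H^\top S^kH$. Then

$$K=I+\sum_{k\ge1}\big(A^k\otimes S_k+(A^k)^\top\otimes S_k^\top\big). \tag{7}$$

This is a compression of the block Toeplitz operator with symbol $(I-e^{\mathrm i\theta}A)^{-1}\Sigma(I-e^{-\mathrm i\theta}A^\top)^{-1}$. The symbol has spectrum in $[c,C]$, so $K$ is regular.

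For regular $K$ and $V\succeq0$,

$$c\,\frac{\operatorname{tr}V}{n}I\preceq\Phi(V)\preceq C\,\frac{\operatorname{tr}V}{n}I, \tag{8}$$

and likewise for $\Phi^*$. By (1), the spectra of $B$ and $\Gamma$ lie in $[c,C]$. The core is therefore regular.

**Balance.** Two regular covariances, with weights $\alpha_i\ge0$ summing to one, are *balanced* if

$$\Phi_i(I)=I\ \text{ for each }i,\qquad \sum_i\alpha_i\Phi_i^*(I)=\frac dnI .$$

A core, taken with weight one, is balanced.

For $M\succ0$, put $\operatorname{Div}M=\operatorname{tr}(M-I-\log M)$. This function is convex and nonnegative. It is $\Theta(\|M-I\|_F^2)$ when the spectrum of $M$ lies in $[c,C]$.

We use the inequality

$$\operatorname{tr}f(\Psi(M))\le\operatorname{tr}\Psi(f(M)) \tag{9}$$

for convex $f$ and positive unital maps $\Psi$. It follows from scalar Jensen in an eigenbasis of $\Psi(M)$.

**Lemma 1.** *There is $\gamma\in(0,1)$, depending only on $a$, such that for every balanced pair, every $s\ge1$ and every $M\succ0$ on $\mathbb R^n\otimes\mathbb R^s$,*

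$$\sum_i\alpha_i\operatorname{Div}\big((\Phi_i\otimes\mathrm{id})M\big)\le(1-\gamma)\frac dn\operatorname{Div}M+\gamma d\operatorname{Div}\Big(\frac{\operatorname{tr}_nM}{n}\Big).$$

*Here $\operatorname{tr}_n$ is the partial trace over $\mathbb R^n$.*

*Proof.* Choose $\gamma$ with $K_i\succeq2\gamma I$, and write $K_i=\gamma I+(1-\gamma)K_i'$. The covariances $K_i'$ satisfy the same balance identities, and

$$\Phi_i(V)=\gamma\frac{\operatorname{tr}V}{n}I+(1-\gamma)\Phi_i'(V). \tag{10}$$

Use convexity of $\operatorname{Div}$, apply (9) to $\Phi_i'\otimes\mathrm{id}$, and sum using the second balance identity. ∎

For $\det V=1$, write $B^{1/2}VB^{1/2}=\sigma M$ with $\operatorname{tr}M=n$. Then $\operatorname{Div}M=n\log\sigma$ and $2\psi(V)=d\log\sigma-\operatorname{Div}\Phi^\circ(M)$. Lemma 1 gives

$$\frac{\gamma d}2\log\frac{\operatorname{tr}BV}{n}\le\psi(V)\le\frac d2\log\frac{\operatorname{tr}BV}{n}. \tag{11}$$

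**Uniform frames.** Let $U$ be a uniform orthonormal $n\times r$ frame. A function of $U$ that is $\ell$-Lipschitz in Frobenius norm deviates from its mean by more than $x$ with probability at most $2e^{-cnx^2/\ell^2}$ (Meckes, 2019, Chapter 5). Put

$$\xi_j=\sqrt n\,\Big(U^\top F_jU-\frac{\operatorname{tr}F_j}{n}I\Big).$$

Apply concentration first to each entry and then to $\|\xi_j\|_F$. This yields the first statement below. The second holds whenever $\Phi(I)=I$.

$$\mathbb Ee^{c\|\xi_j\|_F^2}\le e^{Cr^2},\qquad K(U)-I=n^{-1/2}\sum_jP_j\otimes\xi_j . \tag{12}$$

**Lemma 2.** *For a balanced pair and $1\le r\le cd$, put $D(U)=-\frac12\sum_i\alpha_i\log\det K_i(U)$. Then $D\ge0$, and $\mathbb Ee^{(1+c)D}\le e^{Cr^2}$ for uniform $U$.*

*Proof.* Balance gives $\sum_i\alpha_i\operatorname{tr}K_i(U)=rd$. Hence $D=\frac12\sum_i\alpha_i\operatorname{Div}K_i(U)\ge0$.

Fix an index $j_0$, to be chosen below. Partition the frames into cells according to the integer parts of all entries of $\xi_0,\dots,\xi_{j_0}$. Let $e^{-k(U)}$ be the probability of the cell containing $U$. Put

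$$\tau=\sum_{j>j_0}\varrho^j\|\xi_j\|_F,\qquad\beta=\sum_{j>j_0}\varrho^j.$$

By (12) and convexity, $\mathbb Ee^{c\tau^2/\beta^2}\le e^{Cr^2}$. Jensen's inequality then gives $\mathbb E[\tau^2\mid\text{cell}]\le C\beta^2(r^2+k)$.

Let $g\in\mathbb R^{n\times r}$ have independent $\mathcal N(0,1/n)$ entries. In its polar decomposition $g=U'\Lambda$, the frame $U'$ is uniform and independent of $\Lambda$. Condition on $U'$ lying in a given cell, and on

$$\|\Lambda^2-I\|\le\tfrac12,\qquad\|\Lambda^2-I\|_F^2\le8r^2/n .$$

The latter event has probability at least $1/2$. Write $\mathbb E'$ for the conditional expectation, and let $M$ be the conditional second-moment matrix of $\sqrt n\,g$.

The conditioned law has relative entropy at most $k+\log2$. Gaussians maximize entropy at given second moments, so $\frac12\operatorname{Div}M\le k+\log2$. Also $\operatorname{tr}_nM/n=\mathbb E'\Lambda^2$, whose divergence is at most $Cr^2/n$. Put $\bar K_i=\mathbb E'K_i(g)=(\Phi_i\otimes\mathrm{id})M$. By Lemma 1,

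$$\tfrac12\sum_i\alpha_i\operatorname{Div}\bar K_i\le(1-\gamma)k+Cr^2 .$$

On the conditioning event, $\|K_i(g)-K_i(U')\|_F\le C\sqrt d\,\|\Lambda-I\|_F\le Cr$. Together with (12), this shows that every $U$ in the cell satisfies

$$\|K_i(U)-\bar K_i\|_F^2\le C\big(r^2+\tau(U)^2+\beta^2k\big).$$

For matrices with spectra in $[c,C]$, Taylor's formula and Young's inequality give

$$\operatorname{Div}M_1\le(1+\gamma/2)\operatorname{Div}M_2+C\|M_1-M_2\|_F^2.$$

Thus, for all large $j_0$ and with $C$ independent of $j_0$,

$$D\le(1-\gamma/3)k+C\tau^2+Cr^2. \tag{13}$$

By (12), the cell indexed by $x\in\mathbb Z^{(j_0+1)r^2}$ has probability at most $\exp(C_{j_0}r^2-c_{j_0}|x|^2)$. Summing over cells gives $\mathbb Ee^{\theta k}\le\exp(C_{\theta,j_0}r^2)$ for each $\theta<1$.

Choose $c>0$ and $p>1$ with $p(1+c)(1-\gamma/3)<1$, and apply Hölder's inequality to the exponential of (13). The factor involving $\tau$ is at most $e^{Cr^2}$ once $j_0$ is a large enough constant. ∎

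## Appendix B: Proof of the law of the dependencies

We prove Result 1 for every regular $K$. Let $W$ be an orthonormal basis of $N^\perp$, and let $\Omega$ be a standard Gaussian $d\times d$ matrix.

Under the substitution $Z=MW^\top$, Lebesgue measure becomes a constant times $|\det M|^r\,dM\,dN$ (Schneider and Weil, 2008, Theorem 7.2.1). The case $K=I$ fixes the constant, so

$$p(N)=\frac{J(N)}{\sqrt{\det K(U)}},\qquad J(N)=\frac{\mathbb E\big[|\det ZW|^r\,\big|\,ZU=0\big]}{\mathbb E|\det\Omega|^r}. \tag{14}$$

**Lemma 3.** *Let $M_s$ be centered Gaussian $d\times d$ matrices whose covariances $\mathcal C_s$ are smooth in $s$ and have spectra in $[c,C]$. For even $q\ge2$ with $q/d$ below a small constant,*

$$\Big|\frac{d}{ds}\log\mathbb E(\det M_s)^q\Big|\le C\Big(q^2\|\dot{\mathcal C}_s\|+\frac qd\|\dot{\mathcal C}_s\|_1\Big).$$

*Proof.* Rescale so that $\mathcal C_s\succeq2I$. Write $M_s=\Omega+X$, with $X$ independent of $\Omega$ and of covariance $\mathcal C_s-I$.

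*Step 1: duality.* We use the real case of Liu and Zhang (2022, Corollary 2.5), with all spectral parameters zero. For fixed $X$, it states that

$$F(X):=\mathbb E_\Omega\det(\Omega+X)^q=\mathbb E_t\prod_{j=1}^{q/2}\det(t_jI+X^\top X).$$

Here the $t_j$ are the doubly degenerate eigenvalues of $YY^*$, for a complex antisymmetric $q\times q$ matrix $Y$ with density proportional to $e^{-\operatorname{tr}YY^*/2}$. Their joint density on the positive orthant is proportional to $\prod_{j<l}(t_j-t_l)^4e^{-\sum_jt_j}$.

Let $\nu$ be the law of $(X,t)$ tilted by the product of determinants. Define

$$h_t=\log\det(tI+X^\top X),\quad R=(tI+X^\top X)^{-1},\quad R'=(tI+XX^\top)^{-1},\quad m(t)=\operatorname{tr}R.$$

Then $\nabla h_t=2XR$, and in a direction $E$,

$$\nabla^2h_t(E,E)=2t\operatorname{tr}(RE^\top R'E)-2\operatorname{tr}(E^\top XR\,E^\top XR). \tag{15}$$

Thus $\|\nabla h_t\|_F^2\le4m(t)$ and $\|\nabla^2h_t\|\le4\min(1/t,m(t))$. The Gaussian identity $\frac d{ds}\mathbb EF=\frac12\mathbb E\operatorname{tr}(\dot{\mathcal C}_s\nabla^2F)$ now bounds the derivative in the lemma by

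$$q\|\dot{\mathcal C}_s\|\,\mathbb E_\nu\sum_jm(t_j)+2\|\dot{\mathcal C}_s\|_1\,\mathbb E_\nu\sum_j\min\big(1/t_j,m(t_j)\big). \tag{16}$$

*Step 2: the first expectation.* Given $X$, the density of $t$ under $\nu$ is proportional to $\prod_{j<l}(t_j-t_l)^4\prod_jv(t_j)$, where $v(t)=e^{h_t-t}$ and $v'/v=m-1$. Apply $\sum_j\partial_{t_j}$ to this density and integrate. The operator annihilates the first product, and the boundary terms are nonpositive. Hence

$$\mathbb E_\nu\Big[\sum_jm(t_j)\,\Big|\,X\Big]\le q/2. \tag{17}$$

It follows that $\log F$ is $q$-Lipschitz. Gaussian concentration gives $\mathbb EF^2\le e^{Cq^2}(\mathbb EF)^2$.

*Step 3: $X$ has many small singular values.* Work under the untilted law, with a fixed $t>0$. Gaussian integration by parts gives

$$2(d-t\,\mathbb Em(t))=\mathbb E\langle X,\nabla h_t\rangle=\mathbb E\operatorname{tr}\big((\mathcal C_s-I)\nabla^2h_t\big).$$

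The first term of (15) contributes at most $Ct\,\mathbb Em(t)^2$.

The matrix $XR$ is an odd, $2/t$-Lipschitz function of $X$. It is therefore centered, and by the Poincaré inequality its covariance has operator norm at most $C/t^2$. The second term of (15) pairs the entries of that covariance with a rearrangement of those of $\mathcal C_s-I$. Both matrices have size $d^2\times d^2$, so Cauchy–Schwarz bounds its contribution by $Cd^2/t^2$. Thus

$$d\le t\,\mathbb Em(t)+Ct\,\mathbb Em(t)^2+Cd^2/t^2 .$$

Also $\|\nabla m(t)\|_F^2\le4d/t^3$, so $\operatorname{Var}m(t)\le Cd/t^3$. Take $t=3\eta$ with $\eta=\varepsilon d$. For a small constant $\varepsilon$ and large $d$, the last display forces $\mathbb Em(3\eta)\ge3$.

By concentration, the event $\{m(3\eta)<2\}$ has probability at most $e^{-cd^2}$. By Step 2 and Cauchy–Schwarz, its $\nu$-probability is at most $e^{Cq^2-cd^2}\le1/d$.

*Step 4: the second expectation.* Suppose $m(3\eta)\ge2$. Then $v'/v\ge m/2\ge1$ on $(0,3\eta]$. Consequently,

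$$\int_0^\eta mv\le2v(\eta),\qquad v\ge e^\eta v(\eta)\ \text{ on }[2\eta,3\eta].$$

Given $X$ and the other $t_j$, the density of $t_1$ is proportional to $vP^2$, for a polynomial $P$ of degree at most $q$. Expanding $P$ in Legendre polynomials on $[2\eta,3\eta]$ gives

$$\sup_{[0,\eta]}P^2\le C^q\eta^{-1}\int_{2\eta}^{3\eta}P^2.$$

The conditional mean of $m(t_1)\mathbf 1\{t_1<\eta\}$ is therefore at most $2C^qe^{-\eta}/\eta\le2/\eta$. When $t_1\ge\eta$, use $1/t_1\le1/\eta$. On the exceptional event of Step 3, use (17). The second expectation in (16) is thus at most $Cq/d$. ∎

**Even $r$.** Let $N,N'$ have largest principal angle $\theta\le\pi/2$. They are joined by a path $e^{s\Xi}N$, $0\le s\le1$, with $\Xi$ antisymmetric, of norm $\theta$ and of rank at most $2r$.

Along this path, the conditional covariance in (14) is the inverse of $(I\otimes W_s)^\top K^{-1}(I\otimes W_s)$, where $W_s=e^{s\Xi}W$. Its derivative has norm at most $C\theta$ and rank at most $4rd$. Lemma 3 gives

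$$|\log J(N)-\log J(N')|\le Cr^2\theta. \tag{18}$$

For a core, $1=\mathbb E[J^\circ e^D]$ under the uniform law, while $1\le\mathbb Ee^D\le e^{Cr^2}$ by Lemma 2. With (18), this shows that $J^\circ=e^{O(r^2)}$ everywhere.

**Odd $r$.** For fixed $N$, put

$$\ell(q)=\log\mathbb E\big[|\det Z^\circ W|^q\,\big|\,Z^\circ U=0\big],\qquad\ell_0(q)=\log\mathbb E|\det\Omega|^q.$$

Append $j\in\{1,3\}$ independent standard columns to $Z^\circ$. The result is still balanced. The even case, applied at $N\oplus\mathbb R^j$, gives $\ell(r+j)=\ell_0(r+j)+O(r^2)$. Since $\ell$ is convex and $\ell(0)=0$,

$$\tfrac32\ell(r+1)-\tfrac12\ell(r+3)\le\ell(r)\le\tfrac r{r+1}\ell(r+1).$$

The variable $|\det\Omega|$ is distributed as a product of independent $\chi_1,\dots,\chi_d$ variables, so $0\le\ell_0''\le C\log d$ on $[0,\infty)$. It follows that $\log J^\circ=\ell(r)-\ell_0(r)=O(r^2+r\log d)$.

**From the core to $Z$.** We have $Z=\Gamma^{1/2}Z^\circ B^{1/2}$ and $N^\circ=B^{1/2}N$. When $ZU=0$,

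$$\det(ZW)^2=\det\Gamma\cdot\det(Z^\circ W^\circ)^2\cdot\det(W^{\circ\top}BW^\circ).$$

The last factor equals $\det B\cdot\det(U^{\circ\top}B^{-1}U^\circ)=e^{O(r)}$. Hence $J(N)=(\det\Gamma)^{r/2}J^\circ(N^\circ)e^{O(r^2)}$. Substituting into (14) proves Result 1. ∎

## Appendix C: Proof of exponential separability

**The order of $\mathcal E$.** Take $V=B_c^{-1}$, for which $\psi_c(V)=0$. By (11),

$$\mathcal E\le\tfrac12\operatorname{Div}\big(B_c^{-1/2}B_hB_c^{-1/2}\big)\le Cd\delta_1^2.$$

Conversely, put $\bar B=(B_c+B_h)/2$. For $\det V=1$, the arithmetic–geometric mean inequality gives $\max_i\operatorname{tr}(B_iV)/n\ge(\det\bar B)^{1/n}$. Strong concavity gives $\log\det\bar B\ge c\|B_c-B_h\|_F^2$. By (11), $\mathcal E\ge cd\delta_1^2$.

**Proof of (3).** By (11), the minimum defining $\mathcal E$ is attained at some $V$. The first-order condition provides weights $\alpha_i\ge0$ that sum to one, vanish unless $\psi_i(V)=\mathcal E$, and satisfy

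$$\sum_i\alpha_i\Phi_i^*\big(\Phi_i(V)^{-1}\big)=\frac dnV^{-1}.$$

The multiplier $d/n$ is found by pairing with $V$. By (8) and $\det V=1$, the spectrum of $V$ lies in $[c,C]$.

The matrices $\tilde Z_i=\Phi_i(V)^{-1/2}ZV^{1/2}$ therefore form a balanced pair. Both kernels are transformed by the same bijection, so the optimal error is unchanged. Moreover, $\log\det\tilde\Gamma_i=-2\psi_i(V)$. Result 1 gives

$$\log\tilde p_i=-r\psi_i(V)-\tfrac12\log\det\tilde K_i(U)+O(r^2+r\log d).$$

By Lemma 2,

$$2\,\mathrm{Err}_L\le\int\tilde p_c^{\,\alpha_c}\tilde p_h^{\,\alpha_h}\le\exp\big(-r\mathcal E+O(r^2+r\log d)\big).$$

For the reverse bound, use $\log\det\tilde K_i(U)\le\operatorname{tr}(\tilde K_i(U)-I)$. For uniform $U$, this trace is centered and $Cd\sqrt r$-Lipschitz, so its mean absolute value is $O(\sqrt{rd})$. Jensen's inequality yields

$$\log(2\,\mathrm{Err}_L)\ge\mathbb E\min_i\log\tilde p_i\ge-r\mathcal E-O\big(r^2+r\log d+\sqrt{rd}\big).$$

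Since $r\log d\le r^2+C\sqrt d$, this proves (3).

The determinant score compares approximations to $p_c$ and $p_h$ that are uniformly accurate to a factor $e^{O(r^2+r\log d)}$. Its error is therefore within such a factor of $\mathrm{Err}_L$.

**Proof of (4).** For even $r$, Appendix B and Lemma 2 give

$$p_i^\circ\ge e^{-Cr^2},\qquad\int(p_i^\circ)^{1+c}\le e^{Cr^2}.$$

For odd $r$, append one standard column to the core. Intersecting the new kernel with $\mathbb R^n\oplus0$ recovers the old one, and this map sends the uniform law to the uniform law. Thus $p_i^\circ$ is a conditional expectation of the enlarged density, and both bounds persist.

Let $\mathbb P_i$ be the law of $N$, and let $\mathbb Q_i$ be the image of the uniform law under $B_i^{-1/2}$. The two bounds and Hölder's inequality give, for every event $\mathcal A$,

$$e^{-Cr^2}\mathbb Q_i(\mathcal A)\le\mathbb P_i(\mathcal A)\le e^{Cr^2}\mathbb Q_i(\mathcal A)^c .$$

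It is therefore enough to prove (4) for testing $\mathbb Q_c$ against $\mathbb Q_h$.

These are the kernel laws of the covariances $I\otimes B_i$. For them $J^\circ=1$, so the upper bound in the proof of (3) holds without the term $r\log d$. This gives the upper bound in (4).

Also, $\mathbb Q_i$ is the law of the span of $r$ independent $\mathcal N(0,B_i^{-1})$ vectors. Hence $\mathrm{KL}(\mathbb Q_c\|\mathbb Q_h)\le Crd\delta_1^2$. The Bretagnolle–Huber inequality bounds the error below by $\frac14e^{-\mathrm{KL}}$, which gives the lower bound.

**One excess token suffices whenever a fixed number does.** By (4), it is enough to show that $\|B_c-B_h\|_F$ changes by $O(1)$ when one token is dropped.

With suitable choices of $H$, dropping a token deletes the last column of $Z$. Let $\hat B$ be the corresponding principal submatrix of $B$, and let $\hat Z$ be the shortened matrix. Then $\Gamma^{-1/2}\hat Z\hat B^{-1/2}=Z^\circ O$ for an $n\times(n-1)$ isometry $O$. Its map satisfies $\Phi^*(I)=\frac d{n-1}I$ and $\Phi(I)=I+O(1/n)$ in operator norm.

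We now use the following stability statement for regular covariances:

$$\Phi^*(I)=\tfrac dnI,\quad\|\Phi(I)-I\|=O(1/n)\quad\Longrightarrow\quad\|B-I\|_F=O(n^{-1/2}). \tag{19}$$

To prove it, replace $Z$ by $\Phi(I)^{-1/2}Z$. This keeps $B$, makes $\Phi$ unital, and leaves $\|\Phi^*(I)-\frac dnI\|=O(1/n)$. By (11), (9) and $\operatorname{tr}\log B=0$,

$$c\|B-I\|_F^2\le2\psi(I)=-\log\det\Phi(B^{-1})\le\big\langle\Phi^*(I)-\tfrac dnI,\log B\big\rangle\le Cn^{-1/2}\|B-I\|_F .$$

This proves (19).

Apply (19) to $Z^\circ O$, with $n-1$ in place of $n$. By (1), profiles transform by congruence under right multiplication, up to normalization of the determinant. Since $\det\hat B=(B^{-1})_{nn}\in[c,C]$, the normalizing factor is $1+O(1/n)$. The profile of $\hat Z$ is thus within $O(n^{-1/2})$ of $\hat B$ in Frobenius norm. Finally, deleting one row and one column changes $\|B_c-B_h\|_F$ by $O(1)$. ∎

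## Appendix D: Proof of second-order separability

It suffices to prove the bounds along a subsequence of any given sequence of pairs. If $d\delta_1^2\to\infty$, they follow from (4) and (6). We therefore assume that $d\delta_1^2$ is bounded. In this appendix, remainder terms may depend on that bound and on $r$, but the constants in $\Theta(\cdot)$ do not.

Replace $N$ by $B_c^{1/2}N$, and put

$$R=B_h^{1/2}B_c^{-1/2},\qquad\Delta=\log(R^\top R).$$

Then $\operatorname{tr}\Delta=0$, $\|\Delta\|\le C$, $\|\Delta\|_F^2=\Theta(d\delta_1^2)$ and $\|R-I\|_F=O(1)$. The two densities become $p_c^\circ(N)$ and $\bar\lambda(N)p_h^\circ(RN)$, where

$$\bar\lambda(N)=\det(U^\top R^\top RU)^{-n/2}$$

is the Jacobian of $N\mapsto RN$.

**Step 1: removing $J$.** Put $D_i=-\frac12\log\det K_i^\circ(U)$ and $f_i=e^{D_i}/\mathbb Ee^{D_i}$, with the expectation taken under the uniform law. The function $J_i^\circ$ is bounded above and below. By (18) and concentration, it differs from a constant by $o_P(1)$. Lemma 2 gives uniform integrability, so $p_i^\circ-f_i\to0$ in $L^1$. We may thus replace $p_i^\circ$ by $f_i$ in the affinity.

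**Step 2: a Gaussian basis.** Realize the uniform $N$ as the span of a standard Gaussian matrix $g\in\mathbb R^{n\times r}$. The likelihood ratio for giving its columns covariance $(R^\top R)^{-1}$ is

$$\lambda=\exp\big(-\tfrac12\operatorname{tr}g^\top(R^\top R-I)g\big).$$

The matrix $R^\top R-I$ has bounded trace and bounded Frobenius norm. Hence $g^\top(R^\top R-I)g=O_P(1)$. Since $g^\top g/n\to I$, expanding the determinant gives $\bar\lambda/\lambda\to1$ in probability.

Both $\lambda f_h(RN)$ and $\bar\lambda f_h(RN)$ have mean one, and $f_c$ is bounded in $L^{1+c}$. The corresponding integrands of the affinity are therefore uniformly integrable, and

$$\mathrm{Aff}=e^{-\omega}\,\mathbb E_{1/2}\sqrt{f_c(N)f_h(RN)}+o(1). \tag{20}$$

Here $\omega=-\log\mathbb E\sqrt\lambda=\frac r2\operatorname{tr}\log\cosh(\Delta/2)$. Under $\mathbb E_{1/2}$, the columns of $g$ have covariance $V=2(I+R^\top R)^{-1}$.

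**Step 3: the comparison model.** Let $\mathcal W$ be the space of symmetric matrices on $\mathbb R^n\otimes\mathbb R^r$ with $\operatorname{tr}_n=0$. Let $x$ be standard Gaussian in $\mathcal W$. Let $\Psi_i$ be the restriction of $\Phi_i^\circ\otimes\mathrm{id}$ to $\mathcal W$, and put $\mathcal S_i=\Psi_i^*\Psi_i$.

In (10), the Kadison–Schwarz inequality shows that $\Phi_i'$ is a Frobenius contraction. Hence $0\preceq\mathcal S_i\preceq(1-\gamma)^2I$. Since $\|\Phi_i^\circ\|_F=\|K_i^\circ\|_F/n\le C$, we also have $\operatorname{tr}\mathcal S_i\le Cr^2$.

Let $\Delta'$ retain the eigenvalues of $\Delta$ of modulus at most $n^{-1/4}$. Then $\|\Delta-\Delta'\|_1=O(n^{1/4})$. Let $y$ be the projection of $\Delta'\otimes I/\sqrt2$ onto $\mathcal W$. We have

$$\|y\|_F^2=\tfrac r2\|\Delta'\|_F^2+o(1),\qquad\omega-\tfrac18\|y\|_F^2=\Theta\big(r\|\Delta-\Delta'\|_F^2\big)+o(1). \tag{21}$$

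We claim that, along a subsequence, the pair $(D_c(N),D_h(RN))$ under $\mathbb E_{1/2}$ has the same limit law as

$$\Big(\tfrac12\|\Psi_c(x-y/2)\|_F^2,\ \tfrac12\|\Psi_h(x+y/2)\|_F^2\Big). \tag{22}$$

To see this, take the $F_j$ in (12) to be traceless, which does not change the $\xi_j$. Under $\mathbb E_{1/2}$, the laws of $N$ and $RN$ have densities bounded in $L^2$ relative to the uniform law. The tails of the series in (12) are thus uniformly small in probability. The series has Frobenius norm $O_P(1)$ and operator norm $O_P(n^{-1/2})$. Therefore

$$D_i=\tfrac14\|K_i^\circ(U)-I\|_F^2+o_P(1).$$

Write $g=V^{1/2}g_0$ with $g_0$ standard. The matrices $V^{1/2}-I$ and $RV^{1/2}-I$ have bounded Frobenius norm. The matrices $V-I+\Delta/2$ and $RVR^\top-I-\Delta/2$ have bounded trace norm. Using the polar frames of $g$ and $Rg$, and computing means and variances, we obtain

$$\xi_j=n^{-1/2}\Big(g_0^\top F_jg_0\mp\tfrac12\langle F_j,\Delta'\rangle I\Big)+o_P(1).$$

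The minus sign applies at $N$ and the plus sign at $RN$.

For $Y\in\mathbb R^{r\times r}$, the variables $\langle Y,g_0^\top F_jg_0\rangle$ have the same means and covariances as $\langle F_j\otimes Y,\sqrt2\,x\rangle$. After division by $\sqrt n$, they are Gaussian quadratic forms whose matrices tend to zero in operator norm. They are therefore jointly asymptotically normal.

Pass to a subsequence along which these normalized covariances, the shifts, and the inner products $\langle P_j,P_l\rangle/n$ for each core all converge. Truncating the series then proves the claim. The same argument shows that, under the uniform law, $D_i$ has the same limit law as $\frac12\|\Psi_ix\|_F^2$.

**Step 4: evaluating the affinity.** The exponentials in (20) are uniformly integrable by Lemma 2 and Cauchy–Schwarz. Their counterparts in (22) are uniformly integrable by the bounds on $\mathcal S_i$. Passing to expectations gives

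$$\mathrm{Aff}=e^{-\omega+\|y\|_F^2/8}\,\mathrm{Aff}'+o(1),$$

where $\mathrm{Aff}'$ is the affinity of $\mathcal N(y/2,(I-\mathcal S_c)^{-1})$ and $\mathcal N(-y/2,(I-\mathcal S_h)^{-1})$. Both covariances have spectra in $[1,C]$. The formula for the affinity of two Gaussians yields

$$-\log\mathrm{Aff}'=\Theta\big(\|y\|_F^2+\|\mathcal S_c-\mathcal S_h\|_F^2\big).$$

Each map $\Phi_i^{\circ*}\Phi_i^\circ$ sends $I$ to $(d/n)I$. It also preserves the traceless symmetric matrices and the antisymmetric matrices. These two spaces occur in $\mathcal W$ with multiplicities $r(r+1)/2$ and $r(r-1)/2$. Since $r\ge2$,

$$\|\mathcal S_c-\mathcal S_h\|_F^2=\Theta(r^2\delta_2^2).$$

Combining this with (21) gives $\mathrm{Aff}=\exp(-\Theta(\mathcal I))+o(1)$. The final assertions of Result 3 follow from (6) and $\delta_2=O(1)$. ∎

## Appendix E: Proof of the corollaries

**Corollaries 1 and 2(a).** Work in whitened coordinates, with $r$ fixed and $S_0=I$. By (7), $\Phi(S_k)=A^k+o(1)$ in operator norm for each fixed $k$. Put $V_k=B^{1/2}S_kB^{1/2}$. From (1),

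$$\tfrac1n\langle B,S_k\rangle=\tfrac1d\operatorname{tr}(\Gamma^{-1}A^k)+o(1), \tag{23}$$

$$\tfrac1d\langle\Phi^\circ(V_k),\Phi^\circ(V_l)\rangle=\tfrac1d\operatorname{tr}\big(\Gamma^{-1}(A^k)^\top\Gamma^{-1}A^l\big)+o(1). \tag{24}$$

If $A$ is normal, then $\Gamma=\Phi(B^{-1})=u(A)$, where

$$u(z)=\beta_0+2\operatorname{Re}\sum_{k\ge1}\beta_kz^k,\qquad\beta_k=\langle S_k,B^{-1}\rangle/n .$$

On the disk $|z|\le a$ we have $u\in[c,C]$. Indeed, $u(z)$ is the normalized trace of $B^{-1}$ against a compressed Toeplitz matrix whose symbol is a Poisson kernel. The coefficients $\beta_k$ are bounded, and they differ between the two systems by $O(\delta_1)$.

Suppose that $\delta_1\to0$ along a sequence with $d\to\infty$. Along a subsequence, the two functions $u$ converge uniformly to a common positive limit $u_\infty$, and each $\mu_i$ converges to some $\mu_i^\infty$.

For reversible systems the eigenvalues are real. By (23), the measures $\mu_i^\infty/u_\infty$ have the same moments. Thus $\mu_c^\infty=\mu_h^\infty$, contradicting $W_1\ge w$. Hence $\delta_1$ is bounded below for large $d$, and (4) proves Corollary 1.

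For normal systems, suppose also that $\delta_2\to0$. The matrices $V_k$ of the two systems differ by $O(\sqrt n\,\delta_1)$ in Frobenius norm. By (24), the measures $\mu_i^\infty/u_\infty^2$ give the same integral to every $\bar z^kz^l$. This is again a contradiction. Hence $\mathcal I\ge r^2(\delta_1^2+\delta_2^2)\ge c'r^2$ for large $d$. The argument is uniform over $1\le r\le cd$, so $c'$ does not depend on $r$. Result 3 and monotonicity in $L$ prove Corollary 2(a).

**Corollary 2(b).** Here $K=I+A\otimes S_1+A^\top\otimes S_1^\top$, with $\operatorname{tr}A=0$ and $\operatorname{tr}S_1=O(1)$. The hypotheses of (19) hold, so $\|B-I\|_F=O(n^{-1/2})$. This gives the bound on $\delta_1$.

It also gives $\|K^\circ-K\|=o(1)$, and hence $\|\Phi^\circ-\Phi\|_F=o(1)$. The matrices $I,A,A^\top$ are mutually orthogonal, so

$$\Phi^*\Phi(V)=n^{-2}\Big(d(\operatorname{tr}V)I+\|A\|_F^2\big(\langle S_1,V\rangle S_1+\langle S_1^\top,V\rangle S_1^\top\big)\Big).$$

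Since $\|S_1\|_F^2=n+O(1)$ and $\langle S_1,S_1^\top\rangle=O(1)$, the formula for $\delta_2$ follows. The statements about the error follow from (4), Result 3 and monotonicity in $L$.

**Example (5).** For $A=\pm aI$, the covariance is a Kronecker product, so the upper bound in (11) is an equality. The profiles are asymptotically Toeplitz, with symbols $|1\mp ae^{\mathrm i\theta}|^{-2}$. Their average $\bar B$ has symbol $(1+a^2)|1-a^2e^{2\mathrm i\theta}|^{-2}$. Szegő's theorem and the symmetry $\theta\mapsto\theta+\pi$ give

$$\tfrac1n\log\det\bar B\to\log(1+a^2),\qquad\tfrac1n\operatorname{tr}(B_i\bar B^{-1})\to1.$$

The arithmetic–geometric mean bound of Appendix C is therefore attained asymptotically by $V\propto\bar B^{-1}$. Hence $\mathcal E/d\to\frac12\log(1+a^2)$, and (3) gives (5). ∎
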